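\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{pgfplots}
\pgfplotsset{compat=1.18}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor={red!50!black},citecolor={blue!50!black}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ov}{ov}

\title{Stable Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equilibrium conversations at a party where groups, and not only pairs, may talk. The feasible groups form a sparse random hypergraph with bounded group size, and each of $n$ people ranks her groups uniformly at random. With high probability, nearly stable matchings exist, and all of them have about the same fraction $q$ of people alone and the same average conversation size $\kappa$. We compute both, and show that there is a sharp transition in
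$$R=(\kappa-1)\left(1-\frac{q\log(1/q)}{1-q}\right).$$
If $R\le1$, the nearly stable matching is essentially unique, and each person can find her place in it by interviewing $O(1)$ people. If $R>1$, there are nearly stable matchings far from one another, and an algorithm using $o(n)$ interviews per person finds one only with vanishing probability. Pairs always have $R<1$. Triples have $R>1$ exactly when the average person belongs to more than $3.876\ldots$ feasible triples. The lower bound extends to every algorithm whose output is insensitive to redrawing a $1/n$ fraction of the input. In this form it also holds for the $k$-person roommates problem with complete random lists, for every fixed $k\ge3$.
\end{abstract}

\section{Introduction}
Suppose that you are chatting with two people at a party and one of them is drawn away by a better offer. The conversation ends, and two of you now look for another, perhaps pulling more people out of theirs. Had you been talking one-on-one, only one person would have been stranded. We show that this difference can decide whether an equilibrium can be found from local information.

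Our starting point is \citet{peng}, who studies one-on-one conversations between neighbors at a circular table with random preferences. At a large table the equilibrium is almost always unique, a person's outcome can be read off from the nearby seats, and she is alone with probability close to $1/9$. Peng asks what happens on other graphs, and with conversations of more than two people. We answer these questions for sparse random hypergraphs. The probability of being alone always has a simple formula, while uniqueness and locality fail together at an explicit threshold.

Fix $K\ge2$ and constants $c_2,\dots,c_K\ge0$, not all zero. In the \textit{sparse party} with $n$ people, groups are feasible independently at random, and a person belongs to about $c_j$ feasible groups of size $j$ on average. She ranks her feasible groups uniformly at random, and prefers all of them to being alone. A \textit{matching} is a collection of disjoint feasible groups. A feasible group \textit{blocks} it if all its members would rather be in that group. Every matching may be blocked, so we call a matching \textit{$\eps$-stable} if some set of at most $\eps n$ people meets every blocking group. Section~\ref{sec:model} gives formal definitions.

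Let $h(z)=\sum_j c_jz^{j-1}$. Define $\lambda>0$, $w$, $q$ and $\kappa$ by
\begin{equation}\label{eq:fixed}
\lambda=h(w),\qquad w=\frac{1-e^{-\lambda}}{\lambda},\qquad q=e^{-\lambda},\qquad \kappa=\frac{1}{1-q}\sum_j jc_jw^j .
\end{equation}
The first two equations have a unique solution, since $h$ is increasing and $(1-e^{-\lambda})/\lambda$ is decreasing. We write \textit{whp} for ``with probability tending to $1$ as $n\to\infty$.''

\begin{theorem}\label{thm1}
Consider the sparse party.
\begin{enumerate}
\item[(i)] For every $\eps>0$, an $\eps$-stable matching exists whp.
\item[(ii)] For every $\delta>0$ there is $\eps>0$ such that whp, in every $\eps$-stable matching, the fraction of people who are alone is within $\delta$ of $q$, and the fraction in conversations of size $j$ is within $\delta$ of $c_jw^j$.
\end{enumerate}
\end{theorem}

So $\kappa$ is the size of a person's conversation, averaged over the people who have one. To see where \eqref{eq:fixed} comes from, think of $w$ as the chance that a person is willing to join a given group, meaning that she has no better option. The number of her groups whose other members are all willing should be Poisson with mean $\lambda=h(w)$. She is alone if there are none, and she is willing to join a further group if it beats them all, which has probability $(1-e^{-\lambda})/\lambda$. (With exactly two neighbors, the same reasoning gives $w=1-w/2$ and Peng's $(1-w)^2=1/9$.)

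The same intuition describes how a disturbance spreads. A willing person is alone with probability $q/w$. Otherwise, recruiting her strands $\kappa-1$ people on average. A stranded person has no fallback with probability $q/w$, and otherwise recruits $\kappa-1$ people on average. Each step thus multiplies the disturbance by
\begin{equation}\label{eq:R}
R=(\kappa-1)\left(1-\frac qw\right)=(\kappa-1)\left(1-\frac{q\log(1/q)}{1-q}\right).
\end{equation}
Define the \textit{overlap} of two matchings to be the fraction of people who are in the same conversation in both.

\begin{theorem}\label{thm2}
Consider the sparse party.
\begin{enumerate}
\item[(i)] If $R\le1$, then for every $\delta>0$ there is $\eps>0$ such that whp any two $\eps$-stable matchings give the same outcome to all but $\delta n$ people.
\item[(ii)] If $R>1$, there is a constant $\sigma<1-q$ with the following property. For every $\delta>0$ and every sufficiently small $\eps>0$, whp the overlap of any two $\eps$-stable matchings is within $\delta$ of either $1-q$ or $\sigma$, and both cases occur.
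\end{enumerate}
\end{theorem}

Our main result is that the same number decides whether an equilibrium can be found locally. In a \textit{local algorithm}, each person works out her own conversation by interviewing people of her choice, adaptively, with shared randomness and unlimited computation. Its \textit{cost} is the expected number of interviews per person. More generally, an algorithm is \textit{insensitive} if redrawing a $1/n$ fraction of the input changes the outcome of $o(n)$ people in expectation.

\begin{theorem}\label{thm3}
Consider the sparse party.
\begin{enumerate}
\item[(i)] If $R\le1$, then for every $\eps>0$ there is a local algorithm of cost $O(1)$ that finds an $\eps$-stable matching whp.
\item[(ii)] If $R>1$, then there is $\eps>0$ such that every insensitive algorithm finds an $\eps$-stable matching with probability tending to $0$. This includes every local algorithm of cost $o(n)$.
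\end{enumerate}
\end{theorem}

In other words, an equilibrium can be found locally exactly when it leaves enough people alone to absorb disturbances (Figure~\ref{fig:phase}). If all groups are pairs, then $\kappa=2$ and $R<1$ at every density. If all groups are triples, then $R>1$ exactly when $e^\lambda>1+2\lambda$. This means $c_3>3.876\ldots$, or equivalently $q<0.2846\ldots$. A few triples among many pairs can also be enough: if $1\%$ of people are alone, then $R>1$ once $4.9\%$ of the others talk in triples.

\begin{figure}
\centering
\begin{tikzpicture}
\begin{axis}[xlabel={$q$ (fraction alone)},ylabel={$\kappa$ (conversation size)},width=0.9\linewidth,height=6cm,xmin=0,xmax=0.5,ymin=2,ymax=4.3,xtick={0,0.1,0.2,0.3,0.4,0.5}]
\addplot[purple,thick,domain=0.001:0.5,samples=120]{1+1/(1+x*ln(x)/(1-x))};
\addplot[blue,only marks,mark=*] coordinates {(0.2847,3)};
\node at (axis cs:0.16,3.7) {$R>1$: $o(n)$ interviews fail};
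\node at (axis cs:0.36,2.35) {$R\le1$: $O(1)$ interviews suffice};
\end{axis}
\end{tikzpicture}
\caption{The threshold $R=1$ for the sparse party. Parties with only pairs lie along the bottom edge. The point marks the threshold for parties with only triples.}
\label{fig:phase}
\end{figure}

The obstruction persists when people may form any group of a given size. In the \textit{complete party}, the feasible groups are all the sets of exactly $k$ people. This is the $k$-person roommates problem with uniformly random complete lists.

\begin{theorem}\label{thm4}
Consider the complete party with $k\ge3$ fixed, and let $m_*$ be the root of $m^k-2m+1$ in $(0,1)$.
\begin{enumerate}
\item[(i)] For every $\eps>0$, an $\eps$-stable matching exists whp.
\item[(ii)] For every $\delta>0$ there is $\eps>0$ such that whp the overlap of any two $\eps$-stable matchings is within $\delta$ of either $1$ or $m_*^k$. (For $k=3$, the latter is $\sqrt5-2$.)
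\item[(iii)] There is $\eps>0$ such that every insensitive algorithm finds an $\eps$-stable matching with probability tending to $0$.
\end{enumerate}
\end{theorem}

The intuition above treats different people's willingness as independent. When $R>1$ there is no decay of correlations to justify this, and an algorithm is also free to select unusual equilibria. We instead count all pairs of nearly stable matchings of two correlated parties. The expected count is bounded by a product of Poisson and binomial probabilities, which forces \textit{every} pair to satisfy the equations that independence predicts.

Section~\ref{sec:related} discusses related work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} carries out the count. Sections~\ref{sec:unmatched} and~\ref{sec:unique} prove Theorems~\ref{thm1} and~\ref{thm2}, and Section~\ref{sec:finding} proves Theorems~\ref{thm3} and~\ref{thm4}. Section~\ref{sec:greedy} shows that in sparse parties with one group size, or with groups of at most nine, equilibrium leaves fewer people alone than randomized greedy matching. Section~\ref{sec:conclusion} concludes.

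\section{Related work}\label{sec:related}
Stable matchings always exist in two-sided markets \citep{gs}. With groups of three they need not exist \citep{alkan}, and deciding existence is NP-complete \citep{ng}, although fractional solutions always exist \citep{af}. For random preferences over groups, \citet{collins} count stable partitions by simulation for up to thirteen people, and \citet{bk} analyze deviations by single people under additive utilities. We do not know of an earlier threshold for finding nearly stable matchings of groups under random preferences.

Much more is known about pairs. \citet{knuth} expressed the probability that a given matching is stable as an integral, and \citet{pittel} used a version for two matchings to study random roommates. Our count starts from an integral of this kind. \citet{cm} recently showed that random roommates instances with complete lists usually have no exactly stable matching. For sparse two-sided markets, \citet{im} show that few people have several stable partners, and \citet{arnosti} and \citet{kmq} study the number left unmatched. For pairs, \eqref{eq:fixed} reduces to a known two-sided equation; see, e.g., \citet{ah}. Local algorithms for nearly stable two-sided matchings are given by \citet{floreen} and \citet{hmv}. Our notion of local algorithm is essentially that of \citet{rtvx}.

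Our lower bound uses the overlap gap method of \citet{gamsud}, in the form for correlated instances developed by \citet{cgpr} and \citet{gjw}. The argument that drives the success probability to zero is due to \citet{hs}, and insensitivity is a variant of the average sensitivity of \citet{vy}. What we supply is the gap and its exact location. In sparse problems such as independent sets, the method matches known algorithms in the limit of large degree \citep{rv}; here it matches for every choice of parameters. Our algorithm applies the bivariate uniqueness idea of \citet{ab}. We caution that an overlap gap does not rule out all polynomial-time algorithms \citep{ls}, and we make no such claim.

\section{Model}\label{sec:model}
We define the parties, then stability, and then the algorithms that we consider.

\paragraph{Parties and preferences.}
A \textit{candidate} is a set of between $2$ and $K$ of the $n$ people. In the sparse party, each candidate of size $j$ is \textit{feasible} independently with probability
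$$p_j=\frac{c_j(j-1)!}{n^{j-1}}.$$
We write $p_e=p_{|e|}$, $\bar c=\sum_jc_j$, and $g(z)=\sum_jc_jz^j/j$, so that $g'=h$. In the complete party, $K=k$ and the feasible candidates are exactly those of size $k$. In both cases, each member $v$ of a feasible group $e$ gives it an independent uniform \textit{score} $\xi_{v,e}\in(0,1)$, and prefers lower scores.

Two parties $P,P'$ are \textit{$\rho$-correlated} if each candidate is independently \textit{kept} with probability $\rho$, and is otherwise \textit{redrawn}. A kept candidate has the same feasibility and scores in both parties. A redrawn candidate has independent feasibility and scores in the two.

\paragraph{Stable matching.}
Given a matching $\mu$, the \textit{threshold} $t_v$ of person $v$ is her score for her group in $\mu$, or $1$ if she is alone. A feasible group $e$ blocks $\mu$ if $\xi_{v,e}<t_v$ for all $v\in e$. The matching is \textit{stable} if no group blocks it. A \textit{cover} for $\mu$ is a set of people meeting every blocking group, so $\mu$ is $\eps$-stable if it has a cover of size at most $\eps n$. In particular, a matching with at most $\eps n$ blocking groups is $\eps$-stable. The overlap $\ov(\mu,\mu')$ is the fraction of people who belong to a group of $\mu\cap\mu'$.

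\paragraph{Algorithms.}
An algorithm is, for each $n$, a measurable function of the party and an independent random seed. It returns an \textit{answer} for each person, which is either a candidate containing her or ``alone.'' It finds an $\eps$-stable matching if the answers describe one. Its \textit{sensitivity} is the expected fraction of people whose answers differ when it is run, with the same seed, on two $e^{-1/n}$-correlated parties. It is insensitive if this tends to $0$. Notice that two such sparse parties differ in only $O(1)$ feasible groups on average.

An \textit{interview} with a person reveals the feasible groups containing her and all the scores of those groups. In a local algorithm, each person's answer is computed separately from the seed and an adaptively chosen sequence of interviews. The cost is the expected length of this sequence for a uniformly random person.

\section{Analysis of stable matchings}\label{sec:analysis}
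The goal of this section is Proposition~\ref{prop:overlap}, which restricts the possible overlaps of nearly stable matchings. We begin with a volume estimate.

\begin{lemma}\label{lem:volume}
Let $Q$ be a set of at most $n$ people, let $a_v\ge0$ for $v\in Q$, and let $D>0$. For $J\subseteq Q$, let $\mathrm{vol}(J)$ be the volume of the set of $z\in\prod_{v\in J}(0,a_v)$ with $\sum_{v\in J}z_v+\sum_{v\in Q\setminus J}a_v\le D$. Then for $0\le j\le |Q|$,
$$\sum_{|J|=j}\mathrm{vol}(J)\le3\sqrt n\,\frac{D^j}{j!}\,\Pr[B=j],$$
where $B$ is a sum of independent Bernoulli variables with means $1-e^{-ja_v/D}$, $v\in Q$.
\end{lemma}

\begin{proof}
If $j=0$, the left side is at most $1$ and $B=0$. Otherwise put $\theta=j/D$. The indicator of the constraint is at most $\exp\big(\theta(D-\sum_Jz_v-\sum_{Q\setminus J}a_v)\big)$. Integrating bounds the sum by
$$e^{\theta D}\sum_{|J|=j}\ \prod_{v\in J}\frac{1-e^{-\theta a_v}}{\theta}\prod_{v\in Q\setminus J}e^{-\theta a_v}=\left(\frac{eD}{j}\right)^j\Pr[B=j].$$
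Now use $j!\le e\sqrt j\,(j/e)^j$.
\end{proof}

We first treat matchings that are exactly stable once a few people have left. Let $P-X$ denote the party $P$ without the people in $X$ and the groups that meet $X$. An \textit{$\eta$-pair} for correlated sparse parties $P,P'$ consists of sets $X,X'$ of at most $\eta n$ people each, a stable matching $\mu$ of $P-X$, and a stable matching $\mu'$ of $P'-X'$, such that every group in $\mu\cap\mu'$ is kept.

Let $t,t'$ be the thresholds of $\mu,\mu'$, extended by $t_v=0$ on $X$ and $t'_v=0$ on $X'$. With this convention, no feasible group of $P$ has $\xi_{v,e}<t_v$ for all its members, and similarly for $P'$. Put $y_v=\min(t_v,t_v')$, and let
\begin{itemize}
\item $x,x',m$ be the averages of $t,t',y$ over all $n$ people;
\item $N$ be the fraction of people with $0<y_v<1$;
\item $C_j$ be the fraction of people in groups of $\mu\cap\mu'$ of size $j$.
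\end{itemize}
Everyone outside $X\cup X'$ is either counted by $N$ or has $y_v=1$, so
\begin{equation}\label{eq:nondeg}
N+m\ge1-2\eta.
\end{equation}
We will use that $e^{-N/m}$, taken to be $0$ at $m=0$, is continuous on $\{N,m\ge0:N+m\ge1/2\}$.

\begin{lemma}\label{lem:count}
For every $\gamma\in(0,1)$ there are $\eta\in(0,\gamma/4]$ and $b>0$, depending only on $\gamma$ and $K$, such that the following holds. For any fixed $c_2,\dots,c_K$, all large $n$, and all $\rho\in[0,1]$, with probability at least $1-e^{-bn}$ every $\eta$-pair for $\rho$-correlated sparse parties satisfies
\begin{align}
|C_j-\rho c_jm^j|&\le\gamma\quad\text{for all }j,\label{eq:A}\\
\big|N-m\big(h(x)+h(x')-\rho h(m)\big)\big|&\le\gamma,\label{eq:B}\\
\big|N-(1-e^{-N/m})\big|&\le\gamma.\label{eq:C}
\end{align}
Moreover, the number $Z$ of stable matchings of a sparse party satisfies $\E Z^2\le n^{O(1)}$.
\end{lemma}

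\begin{proof}
Implied constants may depend on $K$ and the $c_j$, but not on $\rho$.

\textit{Describing a pair.} Almost surely, $0<t_v=t_v'<1$ holds exactly for the members of groups in $\mu\cap\mu'$. Call this set $V_0$, and define
\begin{align*}
V_1&=\{v:0<t_v<t_v'\},& J&=\{v:t_v'<t_v<1\},\\
V_2&=\{v:0<t_v'<t_v\},& J'&=\{v:t_v<t_v'<1\}.
\end{align*}
Then $W=V_0\cup V_1\cup V_2$ is the set where $0<y_v<1$. The groups of $\mu\setminus\mu'$ partition $V_1\cup J$, and those of $\mu'\setminus\mu$ partition $V_2\cup J'$. The set where $t_v>y_v$ is $Q=V_2\cup(X'\setminus X)$. It contains $J$, and $t_v=1$ on $Q\setminus J$. The same holds for $t'$, $J'$ and $Q'=V_1\cup(X\setminus X')$. Given $X$ and $X'$, we may therefore describe a pair, together with the scores of its groups, by choosing in order:
\begin{enumerate}
\item the set $W$ and the values $y_v\in(0,1)$ for $v\in W$;
\item the division of $W$ into $V_0,V_1,V_2$;
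\item the set $J\subseteq Q$ and the values $t_v-y_v\in(0,1-y_v)$ for $v\in J$, and likewise for $J'\subseteq Q'$;
\item the partitions of $V_0$, $V_1\cup J$ and $V_2\cup J'$ into groups.
\end{enumerate}

\textit{The probability of a description.} Different candidates are independent. A group $e\in\mu\cap\mu'$ is kept and feasible, with the prescribed scores, with density $\rho p_e$. A group $e\in\mu\setminus\mu'$ contributes density at most $p_e$. If $e\subseteq V_1$, it contributes at most $(1-\rho)p_e$, because it would block $\mu'$ if it were kept. The same applies to $\mu'\setminus\mu$ and $V_2$.

Every other candidate must block neither matching. Writing $t_e=\prod_{v\in e}t_v$, and similarly $t_e'$ and $y_e$, this has probability
$$1-p_e(t_e+t_e'-\rho y_e)+(1-\rho)p_e^2t_et_e'.$$
Since $\sum_{|e|=j}t_e=(nx)^j/j!+O(n^{j-1})$, we have $\sum_ep_et_e=ng(x)+O(1)$, and likewise for $t'$ and $y$. Also $\sum_ep_e^2=O(1)$ and $\sum_{e\in\mu\cup\mu'}p_e=O(1)$. So the other candidates together contribute at most
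\begin{equation}\label{eq:noblock}
\exp\Big(-n\big(g(x)+g(x')-\rho g(m)\big)+O(1)\Big).
\end{equation}

\textit{Summing over descriptions.} Let $S,D,D'$ be the least integers strictly greater than $nm$, $n(x-m)$, $n(x'-m)$. We sort the groups of $\mu\cup\mu'$ into types $\alpha$, and attach a number $\nu_\alpha$ to each type:
\begin{itemize}
\item groups of $\mu\cap\mu'$ of size $j$ have $\nu_\alpha=\rho p_jS^j/j!$;
\item groups of $\mu\setminus\mu'$ of size $j$ with $i$ members in $V_1$ have $\nu_\alpha=p_j\frac{S^iD^{j-i}}{i!(j-i)!}$, multiplied by $1-\rho$ if $i=j$;
\item groups of $\mu'\setminus\mu$ are treated in the same way, with $V_2$ and $D'$.
\end{itemize}
Let $n_\alpha$ be the number of groups of type $\alpha$, and call $(S,D,D',(n_\alpha))$ the \textit{profile} of the pair. There are $n^{O(1)}$ profiles, and each determines the sizes of $V_0,V_1,V_2,J,J'$. By the binomial theorem,
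$$\sum_\alpha\nu_\alpha=\sum_j\frac{p_j}{j!}\big((S+D)^j+(S+D')^j-\rho S^j\big)=n\big(g(x)+g(x')-\rho g(m)\big)+O(1).$$
Hence \eqref{eq:noblock} is $O(\prod_\alpha e^{-\nu_\alpha})$.

Fix $X$, $X'$ and a profile, and sum over the four choices in reverse order. To count the partitions in choice 4, we order each of the five sets, cut them into groups of the prescribed types, and divide by the reorderings within groups and among groups of equal type. Weighted by the densities of their groups, the partitions contribute at most
\begin{equation}\label{eq:groups}
\frac{|V_0|!\,|V_1|!\,|V_2|!}{S^{|W|}}\cdot\frac{|J|!}{D^{|J|}}\cdot\frac{|J'|!}{(D')^{|J'|}}\cdot\prod_\alpha\frac{\nu_\alpha^{n_\alpha}}{n_\alpha!}.
\end{equation}
By Lemma~\ref{lem:volume} with $a_v=1-y_v$, choice 3 contributes at most $9n\frac{D^{|J|}}{|J|!}\frac{(D')^{|J'|}}{|J'|!}$, whatever the earlier choices were. Choice 2 contributes $\frac{|W|!}{|V_0|!|V_1|!|V_2|!}$. By Lemma~\ref{lem:volume} with $a_v=1$, choice 1 contributes at most $3\sqrt n\frac{S^{|W|}}{|W|!}\Pr[B=|W|]$, where $B$ is binomial with $n-|X\cup X'|$ trials and success probability $1-e^{-|W|/S}$. These factors cancel the first three fractions in \eqref{eq:groups}. The expected number of pairs with the given $X,X'$ and profile is therefore at most
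\begin{equation}\label{eq:product}
O(n^{3/2})\cdot\Pr[B=|W|]\cdot\prod_\alpha\Pr[\mathrm{Poisson}(\nu_\alpha)=n_\alpha].
\end{equation}
Taking $\rho=1$ and $X=X'=\emptyset$, and summing over profiles, gives $\E Z^2\le n^{O(1)}$.

\textit{Excluding atypical profiles.} Put $\zeta=\gamma/(4K^3)$. Choose $\eta\in(0,\zeta/4]$ so small that there are at most $e^{\zeta^2n/8}$ choices of $(X,X')$. Call a profile \textit{typical} if $|n_\alpha-\nu_\alpha|\le\zeta n$ for all $\alpha$ and $|W|/n$ is within $\zeta$ of $1-e^{-|W|/S}$. If $|n_\alpha-\nu_\alpha|>\zeta n$, then since $n_\alpha\le n$, the Chernoff bound gives
$$\Pr[\mathrm{Poisson}(\nu_\alpha)=n_\alpha]\le\exp\left(-\frac{(n_\alpha-\nu_\alpha)^2}{2\max(n_\alpha,\nu_\alpha)}\right)\le e^{-\zeta^2n/4}.$$
If the condition on $|W|$ fails, then $|W|$ differs from $\E B$ by at least $\zeta n/2$, and Hoeffding's inequality gives $\Pr[B=|W|]\le e^{-\zeta^2n/2}$. By \eqref{eq:product}, for large $n$ every $\eta$-pair has a typical profile with probability at least $1-e^{-\zeta^2n/9}$.

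A typical profile gives \eqref{eq:A} directly. It gives \eqref{eq:C} by \eqref{eq:nondeg} and uniform continuity, since $S/n=m+O(1/n)$. Finally, $|V_1|$ is the sum of $in_\alpha$ over the types of $\mu\setminus\mu'$, so it is within $K^3\zeta n$ of
$$\sum_j\frac{p_j}{(j-1)!}\big(S(S+D)^{j-1}-\rho S^j\big)=nm\big(h(x)-\rho h(m)\big)+O(1).$$
With the same error, $|V_2|$ is $nm(h(x')-\rho h(m))$ and $|V_0|$ is $n\rho mh(m)$. Adding these gives \eqref{eq:B}.
\end{proof}

We next solve the equations. For the sparse party, put $L=1$. For the complete party, put $L=\infty$ and adopt the conventions
$$h(z)=z^{k-1},\qquad w=\lambda=1,\qquad q=0,\qquad R=k-1.$$
In both cases, define for $\rho\in[0,1]$ and $m\in[0,w]$
$$\Phi_\rho(m)=\int_0^Le^{-t(2\lambda-\rho h(m))}\,dt.$$

\begin{lemma}\label{lem:phi}
We have $\Phi_1(w)=w$, and:
\begin{enumerate}
\item[(i)] if $R\le1$, then $m<\Phi_1(m)<w$ for all $m<w$;
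\item[(ii)] if $R>1$, then $\Phi_1$ has exactly one fixed point $m_*<w$, and every solution of $\Phi_\rho(m)=m$ other than $(\rho,m)=(1,w)$ has $m\le m_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is the identity $\int_0^Le^{-\lambda t}dt=w$. Since $h$ is convex and strictly increasing, $\Phi_1$ is strictly convex and strictly increasing. Its derivative at $w$ is $h'(w)\int_0^Lte^{-\lambda t}dt$. This is $k-1=R$ for the complete party, and $\frac{(\kappa-1)\lambda}{w}\cdot\frac{w-q}{\lambda}=R$ for the sparse party.

If $R\le1$, then $\Phi_1(m)>w-R(w-m)\ge m$ for $m<w$. If $R>1$, then $\Phi_1(m)<m$ just below $w$, while $\Phi_1(0)>0$. By strict convexity there is exactly one fixed point $m_*<w$, and $\Phi_\rho(m)\le\Phi_1(m)<m$ on $(m_*,w)$. Also $\Phi_\rho(w)<w$ for $\rho<1$.
\end{proof}

Consider the compact set
$$\Gamma=\big\{(\rho,\ \rho\,m\,h(m)):\ \rho\in[0,1],\ m\in[0,w],\ \Phi_\rho(m)=m\big\}.$$
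It contains $(1,1-q)$, since $wh(w)=1-q$. If $R\le1$, this is its only point with $\rho=1$. If $R>1$, define $\sigma=m_*h(m_*)<1-q$. Then $(1,\sigma)$ is the only other point with $\rho=1$, and
\begin{equation}\label{eq:gap}
\text{every point of $\Gamma$ except $(1,1-q)$ has second coordinate at most $\sigma$.}
\end{equation}
We measure distance to $\Gamma$ in the maximum norm.

\begin{proposition}\label{prop:overlap}
Consider the sparse or the complete party. For every $\delta>0$ there are $\eps,b>0$ such that, for all large $n$ and all $\rho\in[0,1]$, two $\rho$-correlated parties $P,P'$ satisfy the following with probability at least $1-e^{-bn}$.
\begin{enumerate}
\item[(i)] In every $\eps$-stable matching of either party, the fraction of people alone is within $\delta$ of $q$. In the sparse case, the fraction in groups of size $j$ is also within $\delta$ of $c_jw^j$.
\item[(ii)] For all $\eps$-stable matchings $\mu$ of $P$ and $\mu'$ of $P'$, the point $(\rho,\ov(\mu,\mu'))$ is within $\delta$ of $\Gamma$.
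\end{enumerate}
\end{proposition}

\begin{proof}
Let $\gamma$ be small, take $\eta$ from Lemma~\ref{lem:count}, and put $\eps=\eta/(3K)$.

\textit{The sparse party.} Call a candidate a \textit{coincidence} if it is redrawn and feasible in both parties. Coincidences occur independently and their expected number is $O(1)$, so for large $n$ there are at most $\eps n$ with probability at least $1-e^{-n}$. Assume this, and assume the conclusion of Lemma~\ref{lem:count} for $(P,P')$ and for the $1$-correlated pairs $(P,P)$ and $(P',P')$.

Take a cover for $\mu$ of size at most $\eps n$, and add one member of each coincidence. Delete from $\mu$ all groups meeting this set, and let $X$ consist of the set and the members of the deleted groups. Then $|X|\le\eta n$. People outside $X$ retain their thresholds, so what remains is a stable matching of $P-X$. Treating $\mu'$ in the same way yields an $\eta$-pair. Each fraction in the statement has changed by at most $2\eta\le\gamma$.

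We now have \eqref{eq:nondeg}--\eqref{eq:C} for this pair, and also (with $\rho=1$) for each of the two matchings paired with itself. All the variables lie in $[0,1]$, and $m\le\min(x,x')$. By compactness, for small enough $\gamma$ they are as close as we like to a solution of the same system with $\gamma=\eta=0$. It remains to identify these solutions.

For a matching paired with itself, we get $N=xh(x)$ and $N+x\ge1$, so $x>0$. Then \eqref{eq:C} reads $xh(x)=1-e^{-h(x)}$, which forces $x=w$. Hence $N=1-q$ and $C_j=c_jw^j$, giving (i). For the pair, we now have $x=x'=w$ and $N=m(2\lambda-\rho h(m))$. Again $N+m\ge1$ gives $m>0$, and \eqref{eq:C} reads $m=\Phi_\rho(m)$. The overlap is $\sum_jC_j=\rho mh(m)$, giving (ii).

\textit{The complete party.} For a constant $c$, let $\tau^k=c(k-1)!/n^{k-1}$. \textit{Truncate} a party by retaining the groups whose scores are all below $\tau$, and dividing these scores by $\tau$. The truncations of $P,P'$ are $\rho$-correlated sparse parties with $c_k=c$ and no other group sizes. The probability that some $\lceil\eps n\rceil$ people contain no retained group of a given party is at most $2^n\exp(-(1-o(1))c\eps^kn/k)$. Since $\eta$ and $\eps$ do not depend on $c$, we may choose $c$ to make this at most $e^{-n}$. Assume that neither party has such a set, and that the truncations satisfy the events assumed in the sparse case.

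Take a cover for $\mu$ of size at most $\eps n$. Fewer than $\eps n$ people outside it have $t_v\ge\tau$, since a retained group among them would block $\mu$. Add these people to the cover, along with one member of each coincidence of the truncations, and delete groups as before. Do the same for $\mu'$. This yields an $\eta$-pair for the truncations in which nobody present is alone. So $N\ge1-2\eta$, both for the pair and for each matching paired with itself.

Multiply $x,x',m$ by $c^{1/k}$. Then \eqref{eq:A} and \eqref{eq:B} hold with $c_k=1$ and $h(z)=z^{k-1}$, and no longer involve $c$. For each matching paired with itself, \eqref{eq:B} shows that $x^k$ and $(x')^k$ are within $2\gamma$ of $1$. We may thus use compactness again. With $\gamma=\eta=0$ we get $N=x=x'=1$ and $1=m(2-\rho m^{k-1})$, that is, $m=\Phi_\rho(m)$. The overlap is $\rho m^k$. This gives (i) and (ii).
\end{proof}

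\section{Probability of being unmatched}\label{sec:unmatched}
Proposition~\ref{prop:overlap} determines how many people a nearly stable matching leaves alone. We still need to show that there is such a matching.

\paragraph{Proof of Theorem~\ref{thm1}.}
Part (ii) is Proposition~\ref{prop:overlap}(i). For part (i), let $Y$ be the smallest size of a cover, over all matchings. Then $Y=0$ exactly when $Z>0$. In the appendix we calculate that $\E Z\ge e^{-o(n)}$. By Lemma~\ref{lem:count} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:exists}
\Pr[Y=0]\ge\frac{(\E Z)^2}{\E Z^2}\ge e^{-o(n)}.
\end{equation}

Changing the feasibility or scores of one candidate $e$ changes $Y$ by at most $K$, since we can remove $e$ from the matching (if it is there) and add its members to the cover. Reveal the candidates one at a time. When $e$ is revealed, let $\Delta$ be the new conditional expectation of $Y$ minus the value it would take if $e$ were infeasible. Given the past, the martingale increment is $\Delta-\E\Delta$, where $|\Delta|\le K$ and $\Pr[\Delta\ne0]\le p_e$. For $0<\theta\le1/K$,
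$$\E e^{-\theta(\Delta-\E\Delta)}\le\exp\big(\E[e^{-\theta\Delta}-1+\theta\Delta]\big)\le\exp(p_e\theta^2K^2).$$
Since $\sum_ep_e\le\bar cn$, it follows that $\Pr[Y=0]\le\exp(-\theta\E Y+\theta^2K^2\bar cn)$. Comparing with \eqref{eq:exists} gives $\limsup\E Y/n\le\theta K^2\bar c$. As $\theta$ may be arbitrarily small, $\E Y=o(n)$, and Markov's inequality shows that $Y\le\eps n$ whp.\qed

\section{Uniqueness of equilibrium}\label{sec:unique}
The possible overlaps within a single party are given by the points of $\Gamma$ with $\rho=1$. To produce a second equilibrium when $R>1$, we borrow one from a slightly different party.

\paragraph{Proof of Theorem~\ref{thm2}.}
Since $\Gamma$ is compact, a point $(1,u)$ that is sufficiently close to $\Gamma$ is close to a point of $\Gamma$ with first coordinate $1$. Apply Proposition~\ref{prop:overlap} with $\rho=1$.

If $R\le1$, then for small $\eps$, whp any two $\eps$-stable matchings each place at most a $1-q+\delta/4$ fraction of people in groups, and have overlap at least $1-q-\delta/4$. They therefore differ on at most $\delta n$ people.

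If $R>1$, we may assume that $2\delta<1-q-\sigma$. For small $\eps$, whp every overlap is within $\delta$ of $1-q$ or $\sigma$. Pairing a matching with itself shows that the first case occurs. For the second, choose $s\in(0,\delta)$ with $2K\bar cs\le\eps/2$, and let $P'$ be $(1-s)$-correlated with our party $P$. Let $\eps'\le\eps/2$ be small enough for Proposition~\ref{prop:overlap} with tolerance $s/2$. By Theorem~\ref{thm1}, whp $P$ and $P'$ have $\eps'$-stable matchings $\mu$ and $\mu'$. The point $(1-s,\ov(\mu,\mu'))$ is not within $s/2$ of $(1,1-q)$, so whp \eqref{eq:gap} gives $\ov(\mu,\mu')\le\sigma+\delta$.

Whp at most $2\bar csn$ redrawn candidates are feasible in either party. Delete those that lie in $\mu'$, and add the members of all of them to a smallest cover for $\mu'$. The result is a matching $\mu''$ of $P$ and a set of at most $\eps n$ people. This set is a cover for $\mu''$, because a group that avoids it and blocks $\mu''$ in $P$ would also block $\mu'$ in $P'$. Thus $\mu$ and $\mu''$ are $\eps$-stable in $P$, with overlap at most $\sigma+\delta<1-q-\delta$. So the second case occurs.\qed

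\section{Finding an equilibrium}\label{sec:finding}
We first give the algorithm for $R\le1$. People repeatedly announce which groups they are willing to join, starting from random announcements made with the equilibrium frequency.

\paragraph{Proof of Theorem~\ref{thm3}(i).}
In round $0$, each person is willing to join each of her feasible groups independently with probability $w$. Call a group \textit{available} to a member in round $r$ if all its other members are willing to join it in that round. In round $r+1$, a person is willing to join $e$ exactly when no group that she strictly prefers to $e$ was available to her in round $r$.

Fix $r$, and let $\mu$ consist of the groups whose members are all willing in both rounds $r$ and $r+1$. These groups are disjoint, since a member of $e\in\mu$ is unwilling in round $r+1$ to join anything worse than $e$. A person can find her outcome by interviewing everyone within distance $r+2$ in the hypergraph of feasible groups, which has cost $O(1)$.

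Call a group \textit{unsettled} if some member's willingness to join it differs between rounds $r$ and $r+1$. We claim that the set $X$ of members of unsettled groups is a cover. Suppose that $e$ blocks $\mu$ and avoids $X$, and let $v\in e$. If $v$ is unwilling to join $e$ in round $r+1$, then her best available group $f$ in round $r$ is better than $e$. She is willing to join $f$ in round $r+1$, and $f$ is not unsettled, so $f\in\mu$. This contradicts that $e$ blocks. Hence all members of $e$ are willing in round $r+1$, and so also in round $r$. But then $e\in\mu$, again a contradiction.

It remains to bound $|X|$. We use the standard local limit of the sparse random hypergraph. Given that $e\ni v$ is feasible, the neighborhood of $v$ to any fixed depth, with $e$ removed, converges to a branching process in which each person has independent $\mathrm{Poisson}(c_j)$ numbers of further groups of size $j$. In this process, the announcements about $v$'s further groups made by their other members are independent across those members, and independent of $v$'s scores.

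If each announcement in some round is positive with probability $w$, then the number of groups available to $v$ with score below $t$ is Poisson with mean $th(w)$. So she is willing to join $e$ in the next round with probability $\int_0^1e^{-t\lambda}dt=w$. By induction, the probability is $w$ in every round. Let $m_r\le w$ be the probability that she is willing in both rounds $r$ and $r+1$. By inclusion--exclusion, the number of groups with score below $t$ that are available in at least one of these rounds is Poisson with mean $t(2\lambda-h(m_r))$. Therefore
$$m_{r+1}=\Phi_1(m_r),$$
and $m_r\to w$ by Lemma~\ref{lem:phi}(i).

An announcement changes between the two rounds with limiting probability $2(w-m_r)$, so $\E|X|/n\le2K\bar c(w-m_r)+o(1)$. For a large fixed $r$ and all large $n$, this is less than $\eps/2$. Membership in $X$ depends on a neighborhood of bounded depth, and the neighborhoods of two given people are asymptotically independent. Hence $\mathrm{Var}|X|=o(n^2)$, and $|X|\le\eps n$ whp.\qed

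\paragraph{}
When $R>1$, we change the party gradually. The output of an insensitive algorithm would change gradually too, and would have to cross the gap in \eqref{eq:gap}. The use of reversibility below follows \citet{hs}.

\begin{proposition}\label{prop:hard}
For the sparse or the complete party with $R>1$, there is $\eps>0$ such that every insensitive algorithm finds an $\eps$-stable matching with probability tending to $0$.
\end{proposition}

\begin{proof}
Put $\delta=(1-q-\sigma)/4$, and take $\eps,b$ from Proposition~\ref{prop:overlap}. Suppose that the algorithm has success probability $\pi_n$ and sensitivity $s_n\to0$. Fix an integer $\ell\ge1$, let $\rho=e^{-\ell/n}$, and let $T$ be the power of two with $n/\ell\le T<2n/\ell$. Starting from a random party $P_0$, obtain $P_{i+1}$ from $P_i$ by redrawing each candidate with probability $1-\rho$. This chain is stationary and reversible, and $P_0,P_i$ are $\rho^i$-correlated. Run the algorithm on all these parties with the same seed.

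Call a step \textit{good} if the algorithm succeeds at both ends and at most $\delta n$ answers change. Let $a_i$ be the probability that the first $i$ steps are good. A step can be divided into two half-steps of correlation $\sqrt\rho$. Given the midpoint and the seed, its two ends are independent and identically distributed, so by Jensen's inequality both are successes with probability at least $\pi_n^2$. A step can also be divided into $\ell$ steps of correlation $e^{-1/n}$, so the expected fraction of changed answers is at most $\ell s_n$. Thus
$$a_1\ge\pi_n^2-\ell s_n/\delta.$$
Given $P_i$ and the seed, the sequences $(P_i,\dots,P_0)$ and $(P_i,\dots,P_{2i})$ are independent and identically distributed. Being good does not depend on the direction of a step, so $a_{2i}\ge a_i^2$. It follows that $a_T\ge a_1^T$.

Now suppose that all $T$ steps are good, with outputs $\mu_0,\dots,\mu_T$, and that the conclusion of Proposition~\ref{prop:overlap} holds for every pair $(P_0,P_i)$. Put $u_i=\ov(\mu_0,\mu_i)$. By \eqref{eq:gap}, each $u_i$ is either at least $1-q-\delta$ or at most $\sigma+\delta$. The first case holds for $i=0$, by Proposition~\ref{prop:overlap}(i). The second holds for $i=T$, since $\rho^T\le1/e<1-\delta$. The two ranges are $2\delta$ apart, yet $|u_{i+1}-u_i|\le\delta$ for every $i$. This is impossible, so $a_T\le(T+1)e^{-bn}$.

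Combining the bounds,
$$\pi_n^2\le\frac{\ell s_n}{\delta}+(T+1)^{1/T}e^{-bn/T}\le e^{-b\ell/2}+o(1).$$
Since $\ell$ was arbitrary, $\pi_n\to0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm3}(ii).}
By Proposition~\ref{prop:hard}, we need only check that a local algorithm of cost $o(n)$ is insensitive. Let $P,P'$ be $e^{-1/n}$-correlated, and let $U$ be the set of people interviewed in $P$ on behalf of a uniformly random person. Her answer is the same in $P'$ unless some redrawn candidate meets $U$ and is feasible in $P$ or $P'$. Let $d_u$ be the number of feasible groups of $P$ containing $u$. Given $P$, the seed and the person, this event has probability at most $\frac1n\sum_{u\in U}(d_u+\bar c)$. Since $\E d_u^2=O(1)$, the Cauchy--Schwarz inequality bounds the sensitivity by
$$\frac1n\big(\E|U|\big)^{1/2}\Big(\sum_u\E(d_u+\bar c)^2\Big)^{1/2}=O\Big(\sqrt{\E|U|/n}\Big),$$
which tends to $0$.\qed

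\paragraph{Proof of Theorem~\ref{thm4}.}
For (i), truncate the party as in the proof of Proposition~\ref{prop:overlap}. For the resulting sparse party, \eqref{eq:fixed} gives $c=\lambda^k/(1-e^{-\lambda})^{k-1}$, so $e^{-\lambda}\to0$ as $c\to\infty$. By Theorem~\ref{thm1}, for large $c$ the truncation whp has an $\eps/2$-stable matching with at most $\eps n/2$ people alone. A group that blocks this matching in the complete party either contains one of those people, or has all scores below $\tau$ and blocks it in the truncation. So the matching is $\eps$-stable in the complete party.

For (ii), the equation $\Phi_1(m)=m$ is $m^k-2m+1=0$, so the points of $\Gamma$ with $\rho=1$ are $(1,1)$ and $(1,m_*^k)$. Apply Proposition~\ref{prop:overlap} with $\rho=1$, as in the proof of Theorem~\ref{thm2}. Part (iii) is Proposition~\ref{prop:hard}, since $R=k-1>1$.\qed

\paragraph{Low-degree algorithms.}
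Another standard class of algorithms is insensitive in both kinds of party. Let $F(P)$ be a real vector indexed by candidates, with $\E\|F\|^2=O(n)$. Suppose that each coordinate is a sum of square-integrable functions, each depending on at most $d=o(n)$ candidates. Select $e$ if $F_e$ exceeds an independent uniform cutoff in $[1/3,2/3]$, drawn from the seed. A person in exactly one selected candidate names it, and everyone else answers ``alone.''

Write $F'=F(P')$ for an $e^{-1/n}$-correlated party. The Efron--Stein decomposition gives $\E\|F-F'\|^2\le2(1-e^{-d/n})\E\|F\|^2=O(d)$. Given the parties, the selection of $e$ changes with probability at most $9|F_e-F_e'|(|F_e|+|F_e'|)$. By Cauchy--Schwarz, $O(\sqrt{dn})=o(n)$ selections change in expectation, and each affects at most $K$ answers. So Theorems~\ref{thm3}(ii) and~\ref{thm4}(iii) apply.

\section{Comparison to random matching}\label{sec:greedy}
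Randomized greedy matching goes through the feasible groups in random order, and accepts each one whose members are all still alone. \citet{peng} observes that at a large table this leaves more people alone than stable matching does ($1/e^2$ against $1/9$), and asks for a comparison on other graphs. Theorem~\ref{thm1} yields one for the sparse party. For pairs, the greedy limit below is $1/(1+c_2)$, as found by \citet{dfp}.

\begin{proposition}\label{prop:greedy}
In the sparse party, the fraction of people left alone by randomized greedy matching converges in probability to the number $q^*$ defined by
$$\int_{q^*}^1\frac{dz}{zh(z)}=1.$$
If there is only one group size, or if $K\le9$, then $q<q^*$.
\end{proposition}

\begin{proof}
Let the feasible groups arrive at independent uniform times in $[0,1]$, and let $z(s)$ be the fraction of people alone at time $s$. No group among these people has arrived yet. So $z$ drops by $j/n$ at rate $\binom{nz}{j}p_j/(1-p_js)$. Its drift is $-zh(z)+O(1/n)$ and its martingale part has variance $O(1/n)$. By Doob's and Gronwall's inequalities, it converges to the solution of $z'=-zh(z)$ with $z(0)=1$, whose value at time $1$ is $q^*$.

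Suppose that $1/h$ is convex on $(0,1]$. It is then strictly convex, being analytic and not affine. Substituting $z=e^{-\lambda t}$ and applying Jensen's inequality,
$$\int_q^1\frac{dz}{zh(z)}=\lambda\int_0^1\frac{dt}{h(e^{-\lambda t})}>\frac{\lambda}{h(w)}=1,$$
so $q<q^*$. Convexity of $1/h$ means $hh''\le2(h')^2$. If $I$ takes the value $j-1$ with probability $c_jz^{j-1}/h(z)$, this says $\E[I(I-1)]\le2(\E I)^2$. It is clear when $I$ is constant. When $K\le9$, we have $\E[I(I-1)]\le8(\E I-1)\le2(\E I)^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In a sparse random party with bounded group size, the fraction of people alone and the average conversation size together determine whether nearly stable matchings are essentially unique and can be found locally. Both properties hold exactly when $R\le1$. This always includes one-on-one conversations, and it excludes triples once people have about four to choose from.

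Our lower bound covers insensitive algorithms only, and it remains open whether some other polynomial-time algorithm succeeds when $R>1$. We also do not know whether fractional stable matchings, which always exist, are hard to find in the same range. Finally, real conversations form among people who stand near one another, and one could ask for a similar transition when the feasible groups are determined by positions in a room.

\appendix
\section{Proof of Theorem 1 (Supplement)}
We prove the first-moment bound used in \eqref{eq:exists}.

\begin{proposition}
The number $Z$ of stable matchings of a sparse party satisfies $\E Z\ge e^{-o(n)}$.
\end{proposition}

\begin{proof}
Conditioning on the scores of the groups in a matching gives
\begin{equation}\label{eq:first}
\E Z=\sum_\mu\ \prod_{e\in\mu}p_e\int\prod_{e\notin\mu}(1-p_et_e)\,dt.
\end{equation}
Here $\mu$ ranges over collections of disjoint candidates, the integral is over the thresholds of the people in $\mu$, and $t_v=1$ for everyone else.

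Put $\nu_j=p_j(nw)^j/j!=nc_jw^j/j$, and retain only those $\mu$ with exactly $n_j=\lfloor\nu_j\rfloor$ groups of size $j$. Each contains $M=\sum_jjn_j=(1-q)n+O(1)$ people. By Stirling's formula and the identities $1-q=\lambda w$ and $\log q=-\lambda$, the sum of $\prod_{e\in\mu}p_e$ over these collections is
\begin{equation}\label{eq:number}
\frac{n!}{(n-M)!}\,(nw)^{-M}\prod_j\frac{\nu_j^{n_j}}{n_j!}=w^{-M}\exp\big(ng(w)-n\lambda(w-q)+o(n)\big).
\end{equation}

Restrict each integral to the region where the $M$ variables sum to within $n^{2/3}$ of $n(w-q)$. The probability density $e^{-\lambda t}/w$ on $(0,1)$ has mean $(w-q)/(1-q)$. By Chebyshev's inequality, $M$ independent samples from it fall in the region whp. Their joint density there is $w^{-M}\exp(-n\lambda(w-q)+o(n))$, so the region has volume
\begin{equation}\label{eq:region}
w^M\exp\big(n\lambda(w-q)+o(n)\big).
\end{equation}
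On this region the average of all $n$ thresholds is $w+o(1)$. Since $\max_ep_e\to0$ and $\sum_ep_e^2=O(1)$, the integrand in \eqref{eq:first} is $\exp(-ng(w)+o(n))$. Multiplying this by \eqref{eq:number} and \eqref{eq:region} proves the bound.
\end{proof}

\end{document}
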